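# Dimension-independent rates from the moduli of the partial derivatives, for smooth functions strongly convex along the axes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The non-isotropic $(1,\lambda)$-ES of Auger, Le Bris and Schoenauer uses the moduli of the partial derivatives of $f$, but not their signs. The dimension-independent estimate announced for it does not hold. We prove that this information nevertheless suffices when $f$ has a Lipschitz gradient and is strongly convex along each coordinate axis. Under the Polyak–Łojasiewicz inequality, the same mutation with a coordinate-wise selection converges geometrically, with a range of step-sizes and a rate that do not depend on the dimension. Our main result is that four exact evaluations of the vector of moduli determine the gradient, with probability arbitrarily close to one. Hence, in exact arithmetic, minimizing smooth strongly convex functions of condition number $\kappa\ge36$ to relative accuracy $\varepsilon\le\kappa^{-4}$ takes $\Theta(\sqrt\kappa\ln(1/\varepsilon))$ evaluations in the worst dimension, as with full gradients. Without curvature along the axes, the cost of finding an almost stationary point grows with the dimension.

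**Key-words:** evolution strategies, supermartingales, rate of convergence, oracle complexity, lattice reduction

## 1 Introduction

The cost of the dimension $d$ has been a concern of the theory of Evolution Strategies (ES) from its beginning. On the sphere function, the classical progress per generation is of order $1/d$ [6, 18].

Global convergence results came later. Rudolph [17] treated convex functions, with a step-size proportional to the norm of the gradient. Geometric convergence is now known for the $(1+1)$-ES on smooth strongly convex functions [1] and under the Polyak–Łojasiewicz inequality [11]. Non-elitist strategies have been analyzed on scaling-invariant functions and near nondegenerate minima [10, 22]. The dependence on $d$ cannot be removed from such results: it affects every algorithm that only compares values of $f$ [16, 21], and even those that read these values exactly [7].

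Auger, Le Bris and Schoenauer [3] proposed a way around this barrier. Their $(1,\lambda)$-ES mutates coordinate $k$ with standard deviation $\sigma|\partial_kf|$. It thus knows how steep $f$ is along each axis, but not which way is down. They announced a critical step-size and a geometric rate independent of $d$. Their argument, however, needs a different best offspring for each coordinate, and the resulting estimate fails on the sphere (Section 3.1).

The question behind their claim remains. The moduli leave up to $2^d$ candidates for the gradient, and a comparison supplies about one bit. Can a rate independent of $d$ be obtained from this information at all?

The present article answers yes, for functions with a Lipschitz gradient that are strongly convex along each axis.

- Changing only the selection in the algorithm of [3] gives a supermartingale for a range of step-sizes independent of $d$. A geometric rate follows under the Polyak–Łojasiewicz inequality (Theorem 1). For strongly convex functions, a deterministic scheme with two evaluations per step also works (Theorem 2).
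- The signs are in fact redundant: with high probability, four evaluations of the moduli recover all of them (Theorem 3). This result needs exact evaluations at extremely close points.
- Consequently, for smooth strongly convex functions, the optimal dimension-independent complexity has the same order as with full gradients (Theorems 4 and 5).

Section 2 describes the algorithms, and Section 3 contains the convergence results. Section 4 relates them to earlier work. Section 5 gives lower bounds, which show that the rate is optimal and that the assumption along the axes cannot simply be dropped. Open questions are listed in Section 6.

## 2 Notations and algorithms

For $x,y\in\mathbb R^d$, $\|x\|$ is the Euclidean norm, $|x|$ is the vector $(|x_k|)_k$, and $x\odot y=(x_ky_k)_k$. The norm of a matrix is its operator norm. We write $f^*=\inf f$, and the starting point $X^0$ is deterministic.

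An **evaluation** at $x$ returns the vector $|\nabla f(x)|$ exactly. Values of $f$ are never returned. In the lower bounds, the algorithm is also told how $f(x)$ ranks among the points already evaluated. The new algorithms below do not use these ranks.

Let $\lambda\ge2$, and let the $\mathcal N^{n,i}$ be independent standard normal vectors. The offspring of $X^n$ are
$$Y^{n,i}=X^n+\sigma|\nabla f(X^n)|\odot\mathcal N^{n,i},\qquad 1\le i\le\lambda. \tag{1}$$
In [3], $X^{n+1}$ is the offspring with the smallest value of $f$. With **coordinate-wise selection**, we set instead
$$X^{n+1}_k=Y_k^{n,i(k)},\qquad i(k)=\arg\min_i|\partial_kf(Y^{n,i})|. \tag{2}$$
Ties are broken by index, and a generation costs $\lambda+1$ evaluations.

We also consider the deterministic scheme
$$Y^n=X^n+\frac1M|\nabla f(X^n)|,\qquad X^{n+1}=X^n-\frac1{2M}\big(|\nabla f(Y^n)|-|\nabla f(X^n)|\big), \tag{3}$$
where $M$ is the constant of (A1) below.

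**Assumptions**

- **(A1)** $f$ is differentiable and bounded below, and $\nabla f$ is $M$-Lipschitz.
- **(A2)** There is $m>0$ such that, for each $k$, $\partial_kf(x)-mx_k$ is nondecreasing in $x_k$.
- **(A3)** There is $\mu>0$ such that $\|\nabla f\|^2\ge2\mu(f-f^*)$.

Assumptions (A1) and (A3), the Polyak–Łojasiewicz inequality, correspond to (H2) and (H3) in [3]. Assumption (A2) is the additional one. We shall often use the following consequence of (A1):
$$f(x+z)\le f(x)+\langle\nabla f(x),z\rangle+\tfrac M2\|z\|^2. \tag{4}$$

**Remark 1.** Let $\mathcal S(\mu,M)$ be the class of $\mu$-strongly convex functions satisfying (A1), and let $\kappa=M/\mu$. These functions satisfy (A2) with $m=\mu$, and (A3). The three assumptions do not imply convexity: an example is $\frac12\|x\|^2+\frac32\sin^2(d^{-1/2}\sum_kx_k)$ for $d\ge4$.

## 3 Convergence results

### 3.1 The sphere function

Let $f(x)=\|x\|^2/2$ and $X^0=(1,\dots,1)$. As $d\to\infty$, every offspring satisfies
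$$\frac{f(Y^{0,i})}{f(X^0)}=\frac1d\sum_k(1+\sigma\mathcal N_k^{0,i})^2\longrightarrow1+\sigma^2\quad\text{in }L^1 .$$
With the selection of [3], and for any fixed $\sigma>0$ and $\lambda$, we therefore have $\mathbb Ef(X^1)>f(X^0)$ in large dimension.

With (2), the coordinates are independent copies of the one-dimensional algorithm of [3], and
$$\mathbb Ef(X^n)=f(X^0)\Big(\mathbb E\min_i(1+\sigma\mathcal N_1^{0,i})^2\Big)^n .$$
When $f$ is not separable, the selection in coordinate $k$ is disturbed by the mutations of the other $d-1$ coordinates. The next section shows that this disturbance does not grow with $d$ on average.

### 3.2 Convergence of the $(1,\lambda)$-ES with coordinate-wise selection

Define
$$\sigma_c=\frac m{6\lambda^{3/2}M^2},\qquad\alpha=2\lambda M\sigma(\sigma_c-\sigma).$$

**Theorem 1.** *Assume (A1) and (A2), let $0<\sigma<\sigma_c$, and let $X^n$ be defined by (1)–(2).*

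*(i) We have $\sum_n\mathbb E\|\nabla f(X^n)\|^2\le(f(X^0)-f^*)/\alpha$. In particular, $\nabla f(X^n)\to0$ almost surely and in $L^2$.*

*(ii) If (A3) also holds, then*
$$\mathbb Ef(X^n)-f^*\le(1-2\mu\alpha)^n(f(X^0)-f^*),$$
*and $(f(X^n)-f^*)/(1-2\mu\alpha)^n$ converges almost surely to a finite limit. For $\sigma=\sigma_c/2$, we have $2\mu\alpha=\mu m^2/(36\lambda^2M^3)$.*

Two lemmas prepare the proof. The first measures the effect of selection on one coordinate.

**Lemma 1.** *Let $U:\mathbb R^d\to\mathbb R$ be Lipschitz, with $U(w)-mw_k$ nondecreasing in $w_k$. Let $\mathcal N^1,\dots,\mathcal N^\lambda$ be independent standard normal vectors, $j=\arg\min_iU(\mathcal N^i)$, and $\nu^2=\mathbb E\,U(\mathcal N^1)^2$. Then*
$$\mathbb E\,\mathcal N_k^j\le-\frac m{3\nu\sqrt\lambda}.$$

*Proof.* Conditioning on the other coordinates shows that $U=U(\mathcal N^1)$ has a density $p\le1/(m\sqrt{2\pi})$. Its distribution function $F$ is thus Lipschitz. Gaussian integration by parts in coordinate $k$ gives
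$$\mathbb E\,\mathcal N^j_k=\lambda\,\mathbb E\big[\mathcal N^1_k(1-F(U))^{\lambda-1}\big]=-\lambda(\lambda-1)\,\mathbb E\big[(1-F(U))^{\lambda-2}p(U)\,\partial_kU\big].$$
Put $\tilde p=\frac\lambda2(1-F)^{\lambda/2-1}p$. Since $\partial_kU\ge m$ and $4(\lambda-1)/\lambda\ge2$, the right-hand side is at most $-2m\int\tilde p^2$.

Now $\tilde p$ is a probability density with second moment at most $\lambda\nu^2/2$. It therefore gives mass at least $3/4$ to $[-\nu\sqrt{2\lambda},\nu\sqrt{2\lambda}]$. By the Cauchy–Schwarz inequality,
$$\int\tilde p^2\ge\frac{9}{32\nu\sqrt{2\lambda}}\ge\frac1{6\nu\sqrt\lambda}.\qquad\square$$

**Lemma 2.** *Under (A1) and (A2), with $\mathcal F_n$ the filtration of the process,*
$$\mathbb E(f(X^{n+1})\mid\mathcal F_n)\le f(X^n)-\alpha\|\nabla f(X^n)\|^2. \tag{5}$$

*Proof.* Condition on $X^n=x$, and let $g=\nabla f(x)$, which we may assume nonzero. By symmetry, the offspring can be written $x+\sigma g\odot\mathcal N^i$. Coordinates with $g_k=0$ do not move and are omitted from the sums. For the others, set
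$$U_k(w)=\frac{\partial_kf(x+\sigma g\odot w)-g_k}{\sigma g_k},\qquad\nu_k^2=\mathbb E\,U_k(\mathcal N^1)^2,\qquad\gamma_k=\frac{g_k^2}{\|g\|^2}.$$
By (A2), Lemma 1 applies to $U_k$. By (A1), $\sum_k\gamma_k\nu_k^2\le M^2$. Jensen's inequality then yields
$$\sum_k\gamma_k\nu_k\le M,\qquad\sum_k\frac{\gamma_k}{\nu_k}\ge\frac1M. \tag{6}$$

The index $i(k)$ minimizes $|1+\sigma U_k(\mathcal N^i)|$. It equals $j(k)=\arg\min_iU_k(\mathcal N^i)$ unless $\sigma U_k(\mathcal N^i)<-1$ for some $i$, an event of probability at most $\lambda\sigma^2\nu_k^2$. Also,
$$(\mathcal N_k^{i(k)}-\mathcal N_k^{j(k)})^2\le2\sum_i(\mathcal N_k^i)^2 .$$
Lemma 1 and the Cauchy–Schwarz inequality give
$$\mathbb E\,\mathcal N_k^{i(k)}\le-\frac m{3\nu_k\sqrt\lambda}+\sqrt2\,\lambda\sigma\nu_k .$$
Using (4), (6) and $\mathbb E(\mathcal N_k^{i(k)})^2\le\lambda$, we obtain
$$\begin{aligned}\mathbb Ef(X^{n+1})-f(x)&\le\sigma\|g\|^2\sum_k\gamma_k\,\mathbb E\Big[\mathcal N_k^{i(k)}+\frac{M\sigma}2(\mathcal N_k^{i(k)})^2\Big]\\&\le\sigma\|g\|^2\Big(-\frac m{3M\sqrt\lambda}+2\lambda M\sigma\Big)=-\alpha\|g\|^2.\qquad\square\end{aligned}$$

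*Proof of Theorem 1.* Taking expectations in (5) and summing gives (i). Under (A3), we have $0<2\mu\alpha<1$, because $m\le M$ and $\mu\le M$. By (5), $(f(X^n)-f^*)/(1-2\mu\alpha)^n$ is then a nonnegative supermartingale, which gives (ii). $\square$

### 3.3 Convergence of the deterministic scheme

**Theorem 2.** *For $f\in\mathcal S(\mu,M)$, the scheme (3) satisfies*
$$f(X^n)-f^*\le\Big(1-\frac1{4\kappa^2}\Big)^n(f(X^0)-f^*).$$

*Proof.* Let $g=\nabla f(X^n)$, $e=\nabla f(Y^n)-g$, $\Delta=|g+e|-|g|$ and $A=\langle e,|g|\rangle$. Since $Y^n-X^n=|g|/M$, strong convexity gives $A\ge\|g\|^2/\kappa$. Co-coercivity of the gradient [15, Theorem 2.1.5] gives $A\ge\|e\|^2\ge\|\Delta\|^2$.

For each $k$, we claim that $g_k\Delta_k\ge|g_k|e_k-e_k^2/2$. If $g_k\ge0$ or $e_k\le|g_k|$, we even have $g_k\Delta_k\ge|g_k|e_k$. In the remaining case, the difference of the two sides is $(2|g_k|-e_k)^2/2$.

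Hence $\langle g,\Delta\rangle\ge A/2$, and (4) gives
$$f(X^{n+1})\le f(X^n)-\frac A{4M}+\frac A{8M}\le f(X^n)-\frac{\|g\|^2}{8\kappa M}.$$
We conclude with (A3). $\square$

### 3.4 Recovery of the gradient from four evaluations

#### 3.4.1 Recovery

The two preceding rates are independent of $d$, but slower than that of gradient descent. The main theorem removes this loss.

**Theorem 3.** *Let $0<\delta<1$. There is a randomized procedure, depending only on $d,m,M,\delta$, with the following property. For every $f$ satisfying (A1) and (A2), and every $x$, it makes at most four exact evaluations and returns $\nabla f(x)$ with probability at least $1-\delta$. Apart from drawing the points and forming two difference quotients, its work is polynomial in $d$, $\ln(M/m)$ and $1/\delta$.*

The idea is as follows. Let $s$ be the vector of signs and $H$ the Hessian. Finite differences of the moduli in two directions $u$ and $v$ give $s\odot Hu$ and $s\odot Hv$. The identity $\langle u,Hv\rangle=\langle v,Hu\rangle$ is then one linear equation for $s$, with known coefficients. For random directions, its small integer solutions determine $s$ up to one sign per block of $H$. Assumption (A2) fixes these remaining signs.

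Lemma 3 carries this out for a matrix. Lemma 4 finds a scale at which $f$ is almost quadratic, although its Hessian need not be continuous.

**Lemma 3.** *Let $0<m\le1$ and $0<\delta<1$. There are a tolerance $\eta\in(0,m]$, a random triple $(u,v,\tau)$ with $\|u\|,\|v\|\le1$, and a decoding algorithm, such that the following holds for every symmetric matrix $H$ with $\|H\|\le1$ and all $H_{kk}\ge m$.*

*With probability at least $1-\delta$, for all $s\in\{\pm1\}^d$ and all $a,b\in\mathbb R^d$ with*
$$\|a-s\odot Hv\|\le\eta,\qquad\|b-s\odot Hu\|\le\eta, \tag{7}$$
*the algorithm computes $s$ from $(u,v,\tau,a,b)$. Both $\ln(1/\eta)$ and the running time are polynomial in $d$, $\ln(1/m)$ and $1/\delta$.*

*Proof.* Set
$$q=\frac m8,\quad B=2^{d+2}d,\quad\beta=\frac\delta{8(2B+1)^d},\quad\Gamma=\frac{3dB}{\beta^2q^{2d}},\quad J=\Big\lceil\frac{2d^2}\delta\Big\rceil .$$
Let $\tau_i=\frac14mq^d\,\Gamma^{-i}$ and $\eta=\tau_J$. Independently, draw $\tau$ uniformly from $\{\tau_1,\dots,\tau_J\}$, and each $u_k$ and $v_k$ uniformly from $[q^k,2q^k]$. For $j\ge0$,
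$$\sum_{l>j}u_l\le\tfrac27mq^j,\qquad\sum_{l>j}v_l\le\tfrac27mq^j. \tag{8}$$

*Step 1: the equation given by symmetry.* Let $c_k$ be the integer nearest to $(u_ka_k-v_kb_k)/\tau$. For $z\in\mathbb Z^d$, put
$$Q(z)=\sum_kz_k\big(u_k(Hv)_k-v_k(Hu)_k\big)=\sum_{k,l}(z_k-z_l)H_{kl}u_kv_l .$$
The second equality uses the symmetry of $H$. From (7), (8) and $\eta\le\tau$, we get
$$\big|\langle s\odot z,c\rangle-Q(z)/\tau\big|\le2d\|z\|_\infty. \tag{9}$$

*Step 2: two likely events.* Let $\omega(z)=\max\{|H_{kl}|:z_k\ne z_l\}$, with $\max\emptyset=0$. Suppose that $\omega(z)>0$ is attained at $(k,l)$.

The coefficient of $u_k$ in $Q(z)$ is affine in $v_l$, with a slope of modulus at least $\omega(z)$. The densities of $u_k$ and $v_l$ are at most $q^{-d}$. So this coefficient has modulus less than $\beta q^d\omega(z)$ with probability at most $2\beta$. Otherwise, $|Q(z)|<\beta^2q^{2d}\omega(z)$ has conditional probability at most $2\beta$. By a union bound, with probability at least $1-\delta/2$,
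$$|Q(z)|\ge\beta^2q^{2d}\omega(z)\quad\text{for all }z\in\mathbb Z^d\text{ with }\|z\|_\infty\le B. \tag{10}$$

The intervals $(\tau_i,\Gamma\tau_i]$ are disjoint, and $H$ has $d^2$ entries. So, with probability at least $1-\delta/2$,
$$\text{no }|H_{kl}|\text{ lies in }(\tau,\Gamma\tau]. \tag{11}$$
Neither event involves $s$, $a$ or $b$. We assume both from now on.

*Step 3: the signs within each block.* Join $k$ and $l$ when $|H_{kl}|>\tau$, and let $C_1,\dots,C_p$ be the connected components of this graph. Let $V$ be the span of the vectors $s\odot\mathbf 1_{C_i}$. Consider the lattice
$$\mathcal L=\{(w,\langle w,c\rangle):w\in\mathbb Z^d\},$$
which the algorithm knows.

By (8), $|Q(\mathbf 1_{C_i})|\le\tau$. By (9), the choices $w=s\odot\mathbf 1_{C_i}$ therefore give $p$ independent lattice vectors of norm at most $\sqrt d+1+2d\le4d$.

Conversely, take a lattice vector of norm at most $B$, and write $w=s\odot z$. By (9), $|Q(z)|\le3dB\tau$. By (10), $\omega(z)\le\Gamma\tau$, and then $\omega(z)\le\tau$ by (11). Thus $z$ is constant on each component, and $w\in V$.

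We now apply the LLL algorithm [13, Propositions 1.12 and 1.26]. In polynomial time, it computes a basis of an integer lattice of rank $d$ with this property: if the lattice contains $p$ independent vectors of norm at most $\ell$, then the first $p$ basis vectors have norm at most $2^{(d-1)/2}\ell$.

Since $2^{(d-1)/2}\cdot4d\le B$, the $w$-parts of the basis vectors of norm at most $B$ span exactly $V$. The orthogonal projector onto $V$ has entry $s_ks_l/|C_i|$ when $k,l\in C_i$, and entry $0$ when $k$ and $l$ lie in different components. It reveals the components and the relative signs within each of them.

*Step 4: the sign of each block.* Let $j$ be the smallest index in a component. Then $|H_{jl}|\le\tau$ for $l<j$, and $|H_{jl}|\le1$ for $l>j$. By (7), (8) and $\eta\le\tau\le mq^d/4$,
$$s_ja_j\ge mq^j-\tfrac27mq^j-\tau-\eta>0 .$$
So $s_j$ is the sign of $a_j$, and all of $s$ is determined.

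Finally, $J$ and $\ln\Gamma$ are polynomial in the stated parameters. The same is therefore true of $\ln(1/\eta)$ and of the number of digits of the $c_k$. $\square$

Under (A1) and (A2), the Hessian $D^2f$ exists almost everywhere. It is almost everywhere symmetric, with norm at most $M$ and diagonal entries at least $m$.

**Lemma 4.** *Assume (A1) with $M=1$. Fix $x\in\mathbb R^d$ and $r,\Lambda>0$. Let $N,N'$ be standard normal vectors and let $\ln t$ be uniform on $[-2\Lambda,-\Lambda]$, all independent. Set*
$$h=r\sqrt t,\quad Z=x+r\sqrt{1-t}\,N',\quad y=Z+hN,\quad H=\mathbb E(D^2f(y)\mid t,Z).$$
*Then, for every fixed $w$ with $\|w\|\le1$,*
$$\mathbb E\Big\|\frac{\nabla f(y+hw)-\nabla f(y)}h-Hw\Big\|\le3\sqrt{d/\Lambda}.$$

*Proof.* Put
$$R(w)=\frac{\nabla f(Z+hw)-\mathbb E(\nabla f(y)\mid t,Z)}h-Hw .$$
The vector to be estimated is $R(N+w)-R(N)$.

Expand $\Phi(w)=\nabla f(x+rw)/r$ in Hermite polynomials, and let $e_n$ be the squared Gaussian $L^2$ norm of its part of degree $n$. Then
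$$\sum_nne_n=\mathbb E\sum_{k,l}(\partial_l\Phi_k(N))^2\le d .$$

Fix $t$, and note that $\nabla f(y)/r=\Phi(\sqrt{1-t}\,N'+\sqrt t\,N)$. By the addition formula for Hermite polynomials, its part of degree $j$ in $N$ and $n-j$ in $N'$ has squared norm $\binom njt^j(1-t)^{n-j}e_n$. These parts are orthogonal.

The part of degree $0$ in $N$ is the conditional mean given $Z$. By Gaussian integration by parts, the part of degree $1$ is $\sqrt t\,HN$. What remains is $\sqrt t\,R(N)$, so
$$t\,\mathbb E(\|R(N)\|^2\mid t)=\sum_{n\ge2}e_n\big[1-(1-t)^n-nt(1-t)^{n-1}\big].$$
The bracket divided by $t^2$ is nonnegative, and is the derivative of $-(1-(1-t)^n)/t$. Its integral over $(0,1)$ is thus $n-1$. The density of $t$ is at most $1/(\Lambda t)$, so $\mathbb E\|R(N)\|^2\le d/\Lambda$.

Lastly, a change of variables and the Cauchy–Schwarz inequality give
$$\mathbb E\|R(N+w)\|=\mathbb E\big[\|R(N)\|\exp(\langle w,N\rangle-\|w\|^2/2)\big]\le\exp(1/2)\sqrt{d/\Lambda}.$$
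Since $1+\exp(1/2)<3$, the lemma follows. $\square$

*Proof of Theorem 3.* Dividing $f$ by $M$, we may assume $M=1$. Evaluate at $x$. If all moduli vanish, return $0$. Otherwise let $\rho$ be the smallest nonzero modulus.

Take $\eta$ and $(u,v,\tau)$ from Lemma 3, with $\delta/4$ in place of $\delta$. Independently, draw $y$ and $h$ as in Lemma 4, with
$$r=\frac{\delta\rho}{4\sqrt d},\qquad\Lambda=\frac{576\,d}{\eta^2\delta^2}.$$
Evaluate at $y$, $y+hv$ and $y+hu$, and form
$$a=\frac{|\nabla f(y+hv)|-|\nabla f(y)|}h,\qquad b=\frac{|\nabla f(y+hu)|-|\nabla f(y)|}h .$$
Decode a sign vector $\hat s$, chosen arbitrarily if the decoding fails, and return $\hat s\odot|\nabla f(x)|$.

Let $s$ be the sign vector of $\nabla f(y)$. The point $y$ is normal with mean $x$ and covariance $r^2I$. Each of the following four properties fails with probability at most $\delta/4$.

1. *We have $\|y-x\|<\rho$.* This is Markov's inequality. It implies $\nabla f(x)=s\odot|\nabla f(x)|$.

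2. *We have $|\partial_kf(y)|>h$ for all $k$.* By (A2), $\partial_kf(y)$ has a density at most $1/(mr\sqrt{2\pi})$. As $h\le re^{-\Lambda/2}$, the probability of failure is at most $de^{-\Lambda/2}/m\le2d/(m\Lambda)\le\delta/4$. This property implies that the gradient has signs $s$ at $y+hu$ and $y+hv$ too.

3. *For $w=u$ and $w=v$, the error in Lemma 4 is at most $\eta$.* By Markov's inequality, the probability of failure is at most $6\sqrt{d/\Lambda}/\eta=\delta/4$.

4. *The event of Lemma 3 holds for $H$.* Indeed $H$ is independent of $(u,v,\tau)$, and as an average of Hessians it satisfies the hypotheses of that lemma.

Properties 2 and 3 give (7). Property 4 then gives $\hat s=s$, and property 1 concludes. $\square$

**Remark 2.** The scale $h$ is doubly exponentially small, so Theorem 3 is a statement about exact evaluations. Much less precision is needed if $D^2f$ is $K$-Lipschitz with $K$ known (still with $M=1$). One can then take $H=D^2f(y)$ and $h=\min(\eta/K,\ \delta mr/(4d))$, and replace Lemma 4 by Taylor's formula. Errors of norm $h\eta/4$ are tolerated in the last three evaluations. The number of digits required is then polynomial in $d$, $1/\delta$ and the logarithms of $m$, $K$ and $\rho$.

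#### 3.4.2 Convergence speed

**Theorem 4.** *Assume (A1) and (A2), with known constants, and let $0<\delta<1$. With probability at least $1-\delta$, the whole run of any algorithm that only queries $\nabla f$ can be reproduced with four exact evaluations per query. In particular, with this probability and for all $n\ge1$, $4n$ evaluations give:*

*(i) points with $\min_{j<n}\|\nabla f(X^j)\|^2\le2M(f(X^0)-f^*)/n$;*

*(ii) under (A3), a point with $f(X^n)-f^*\le(1-\mu/M)^n(f(X^0)-f^*)$;*

*(iii) for $f\in\mathcal S(\mu,M)$ with $\mu$ known, a point with $f(X^n)-f^*\le2(1-\kappa^{-1/2})^n(f(X^0)-f^*)$.*

*Proof.* Answer the $j$-th query by Theorem 3, with failure probability $\delta/(j(j+1))$. These probabilities sum to $\delta$.

By (4), a gradient step with step-size $1/M$ decreases $f$ by at least $\|\nabla f\|^2/(2M)$. This gives (i) and (ii).

After $n$ gradients, Nesterov's method has an error at most $(1-\kappa^{-1/2})^n(f(X^0)-f^*+\frac\mu2\|X^0-x^*\|^2)$, where $x^*$ is the minimizer [15, Section 2.2.1]. Since $\frac\mu2\|X^0-x^*\|^2\le f(X^0)-f^*$, this gives (iii). $\square$

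These bounds depend neither on $d$ nor on the constant $m$ of (A2).

## 4 Discussion

The closest work is [3], from which we take the information model, the mutation (1) and the supermartingale approach. We know of no other study of minimization from the moduli of the partial derivatives. The opposite choice, keeping the signs and discarding the moduli, is widely used [5].

There is no conflict with the lower bounds of [7, 16, 21], because an evaluation returns $d$ numbers. The point of Theorem 3 is that no signed quantity is ever observed. If exact values of $f$ were also available, the question would be easy: one finite difference, in a direction with rapidly decreasing coordinates, would spell out all the signs.

Rule (2) is a discrete recombination in the sense of Schwefel [18], with the donor of each coordinate chosen by selection. The signal it exploits, the correlation between $v_k$ and $(Hv)_k$, is that of randomized estimators of the diagonal of a matrix [4]. Scheme (3) probes in the direction of the residual, as Steffensen's method does. Both algorithms use steps proportional to the gradient, and $O(d)$ operations per evaluation. Their constants have not been optimized.

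Two tools in the proof of Theorem 3 are borrowed. Solving a high-precision subset-sum equation by lattice reduction is due to Lagarias and Odlyzko [12] and Frieze [9], and was applied to phase retrieval in [2, 20]. In those works the measurement vectors are known and random. Here the matrix is unknown and may be nearly block diagonal, and the equation comes from its symmetry. Lemma 4 is a Gaussian form of Dorronsoro's estimate [8], according to which a Lipschitz map is almost affine at most scales.

## 5 Optimality of the results

In this section, algorithms may be randomized and may use ranks. The output counts as an evaluated point, and $X^0=0$.

### 5.1 Optimality of the rate

Let $T(\kappa,\varepsilon)$ be the least $n$ with the following property. In every dimension, some algorithm finds, for every $f\in\mathcal S(\mu,M)$ and with probability at least $1/2$, a point with $f(x)-f^*\le\varepsilon(f(0)-f^*)$ within $n$ exact evaluations.

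**Theorem 5.** *For $\kappa\ge36$ and $0<\varepsilon\le\kappa^{-4}$,*
$$\tfrac1{48}\sqrt\kappa\,\ln(1/\varepsilon)\le T(\kappa,\varepsilon)\le4\big\lceil\sqrt\kappa\,\ln(2/\varepsilon)\big\rceil+1 .$$

The upper bound is Theorem 4(iii). The lower bound holds even with full gradients and values, and bounds of this type are classical [14, 19, 23]. We include a proof that covers randomized algorithms with unrestricted queries, using Gaussian conditioning as in [19].

*Proof.* Let $W$ be a symmetric matrix with independent centered Gaussian entries, of variance $1/d$ above the diagonal and $2/d$ on it. Fix a unit vector $b$, and set
$$q=1-\frac3{\sqrt\kappa},\qquad A=(1+q^2)I-qW,\qquad f(x)=\frac M4\Big(\frac12\langle Ax,x\rangle-\langle b,x\rangle\Big).$$
Fix $n$ and let $d\to\infty$. The terms $o(1)$ below tend to $0$ in probability, uniformly over algorithms. Since $\|W\|\to2$, with probability tending to one the spectrum of $A$ lies in $[8/\kappa,4]$, and then $f\in\mathcal S(\mu,M)$.

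We may assume that the algorithm adaptively chooses orthonormal vectors $v_1,\dots,v_n$ and receives the $Wv_i$, and that its points lie in their span. Let $P$ be the projector onto this span, and let $\xi_i$ be the component of $Wv_i$ orthogonal to $v_1,\dots,v_{i-1}$. Then
$$Wv_i=\xi_i+\sum_{j<i}\langle\xi_j,v_i\rangle v_j .$$
Given the past, the compression of $W$ to the orthogonal complement of $v_1,\dots,v_{i-1}$ is again Gaussian with the same variances. Hence, up to $o(1)$, $\xi_i$ is a unit vector orthogonal to $b$, to $v_1,\dots,v_i$ and to $\xi_1,\dots,\xi_{i-1}$.

For $L=\sum_i\xi_iv_i^\top$, the following identities therefore hold up to $o(1)$:
$$WP=(L+L^\top)P,\qquad L^\top L=P,\qquad L^\top b=0,\qquad PL^n=0 .$$
The last one holds because the $n\times n$ matrix $(\langle v_i,\xi_j\rangle)$ is strictly triangular up to $o(1)$.

Let $x=Px$ satisfy $f(x)\le f(0)$, so that $\|x\|\le\kappa$. Then
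$$b-Ax=(I-qL^\top)(b-x+qLx)+o(1).$$
The vector $z=\sum_{j=0}^nq^{-j}L^jb$ satisfies $qL^\top z=Pz+o(1)$ and $\langle z,b\rangle=1+o(1)$. Thus $\langle z,b-x+qLx\rangle=1+o(1)$, while $\|z\|\le q^{-n}/(1-q)+o(1)$. It follows that
$$\|b-Ax\|\ge(1-q)^2q^n-o(1).$$
The relative error of $x$ is at least $2\|b-Ax\|^2/\kappa$, which exceeds $q^{2n}/\kappa^3$ with probability tending to one. Success therefore requires $q^{2n}\le\varepsilon\kappa^3\le\varepsilon^{1/4}$. We conclude with $\ln(1/q)\le6/\sqrt\kappa$. $\square$

### 5.2 The role of Assumption (A2)

**Theorem 6.** *Consider any algorithm making $T$ evaluations in dimension $d$.*

*(i) Suppose its points always lie in the ball of radius $R$ about $0$. There is a convex $f$ satisfying (A1) and (A3), with $M=1$, $\mu=1/5$, $f^*=0$ and a minimizer of norm $2$, on which it finds a point with $f(x)<f(0)/3$ with probability at most $(2T)^Te^{-d/(2R^2)}$.*

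*(ii) With no restriction on its points, there is an $f$ satisfying (A1), with $M=2$ and $\sup f-f^*\le3$, on which it finds a point with $\|\nabla f(x)\|<1/2$ with probability at most $2(2T)^Te^{-d/(200T^2)}$.*

Gradient descent solves both problems in a bounded number of steps. From moduli and ranks, the first needs $\Omega(d/\ln d)$ evaluations for fixed $R$, and the second needs $\Omega((d/\ln d)^{1/3})$.

*Proof.* By averaging, it suffices to treat deterministic algorithms on a random function. Both examples have the form
$$f=\phi\circ G,\qquad G(x)=\sum_ks_k\psi_k(x_k).$$
Here $s$ is uniform on $\{\pm1\}^d$, $\phi'=1$ on $[-1,1]$, and $\sum_k\psi_k(x_k)^2\le R^2/d$ at all admissible points.

Call *ideal* a run in which the algorithm receives the moduli $|\psi_k'(x_k)|$ and a prescribed sequence of ranks. There are at most $(2T)^{T-1}$ ideal runs, and their points do not depend on $s$. By Hoeffding's inequality, all these points satisfy $|G|\le1$, except with probability $(2T)^Te^{-d/(2R^2)}$. When they do, the true run is one of the ideal runs, by induction on the evaluations.

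(i) Take $\psi_k(z)=z/\sqrt d$. Let $\phi$ vanish on $(-\infty,-2]$, with $\phi'(z)$ equal to $z+2$ on $[-2,-1]$, to $1$ on $[-1,1]$, and to $z$ on $[1,\infty)$. Then $\phi$ is convex, $\phi'$ is $1$-Lipschitz, and $\phi'^2\ge\frac25\phi$. On $[-1,1]$ we have $\phi\ge1/2=\phi(0)/3$, which proves (i).

(ii) Take $R=10T$. Let $\phi(0)=0$ and $\phi'(z)=\min(1,(2-|z|)_+)$. Let $F(0)=0$ and $F'(z)=\pm\min(1,\operatorname{dist}(z,R\mathbb Z))$, with a sign that changes at each point of $R\mathbb Z$. Then $|F|\le R$. Put
$$\psi_k(z)=F(\sqrt d\,z-c_k)/d,$$
where the $c_k$ are uniform modulo $R$, independent of each other and of $s$. Since $\|\nabla G\|\le1$ and $\nabla G$ is $1$-Lipschitz, $f$ satisfies (A1) with $M=2$. Also $|f|\le3/2$.

Say that $x$ *hits* coordinate $k$ if $\operatorname{dist}(\sqrt d\,x_k-c_k,R\mathbb Z)<1$. Otherwise the ideal modulus is exactly $d^{-1/2}$. Fix a sequence of ranks. Given the past of the ideal run, the $c_k$ not yet hit are independent, each uniform on a set of length at least $R-2T$. The next point hits each of them with probability at most $1/(4T)$.

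The number $K$ of coordinates ever hit thus satisfies
$$\mathbb E\,2^K\le\Big(1+\frac1{4T}\Big)^{Td}\le e^{d/4},\qquad\mathbb P(K>3d/4)\le e^{d/4}2^{-3d/4}\le e^{-d/4}.$$
We take a union bound over the ideal runs. Outside the two exceptional events, every evaluated point has at least $d/4$ moduli equal to $d^{-1/2}$, so that $\|\nabla f\|\ge1/2$ there. $\square$

## 6 Conclusions and perspectives

The dimension-independent rate sought in [3] can be reached from the same information, for smooth functions that satisfy the Polyak–Łojasiewicz inequality and are strongly convex along the axes. A change of selection is enough. With exact evaluations, on this class, the loss of the signs costs only a factor of four.

Three questions remain open. The first is the best dependence on $\kappa$ for deterministic algorithms, which lies between the $\sqrt\kappa$ of Theorem 5 and the $\kappa^2$ of Theorem 2. The second is whether the optimal rate can be reached with evaluations of moderate precision. The third concerns (A1) and (A3) alone: Theorem 6(i) excludes a dimension-independent bound for algorithms that stay at bounded distance from their starting point, but does not cover evaluations at distance of order $\sqrt d$ or more.
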